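# Separating Safety from Mean Square Stability in Controller Synthesis for Periodic Markov Jump Linear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study periodically time-varying Markov jump linear systems with observed modes, under state and input constraints that must hold with probability one. Existing LMI designs ask one linear gain and one quadratic function to certify both the constraints and mean square stability. We prove that the two requirements separate. If the unconstrained system is mean square stabilizable, an explicit memoryless nonlinear feedback stabilizes the interior of any controlled invariant family of compact convex neighborhoods of the origin. When the sets of states from which the constraints can be met are bounded neighborhoods of the origin, this identifies the largest region of attraction over all causal controllers, up to its boundary. If the system is also stabilizable uniformly over mode sequences and the state weight is positive definite, a hierarchy of semidefinite programs converges exponentially in its horizon to this region and, on the interior, to the optimal quadratic cost. An example shows that linear gains can fail altogether, or lose an unbounded factor in cost.

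## I. Introduction

Markov jump linear systems (MJLS) describe plants whose dynamics change abruptly, for instance through actuator faults [2]. A controller for such a plant often has two tasks. It must keep the state and input within limits along every mode sequence, however unlikely. It must also make the closed loop mean square stable (MSS), which is a requirement on an average over these sequences.

Constrained designs based on linear matrix inequalities (LMIs) go back to Costa et al. [3]. For linear time-varying periodic MJLS (LTVPM), Shrivastava and Oguri [1] proved Lyapunov criteria for MSS. From these they derived semidefinite programs (SDPs) that minimize a cost bound or maximize an invariant ellipsoid, and they later added bounded multiplicative noise [4]. The synthesis conditions are sufficient only. In [1], the same gain and the same Lyapunov matrices must perform both tasks.

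Stochastic predictive control [5], [6] allows nonlinear feedback, and Patrinos et al. [6] developed the relevant notions of invariance. These guarantees start from a Lyapunov function or terminal condition that is already compatible with the constraints. The question remains of when one exists and how large its domain can be.

For a single mode, the answer is known: a stabilizable system can be stabilized from the whole interior of its largest controlled invariant set under compact convex constraints [7], [8]. The argument mixes a safe trajectory with a contracting one, and it also applies to systems that can be contracted along every switching sequence (see [9] for such contractive sets). Mean square stabilizability provides no such trajectory, because the stabilizing gain may expand the state along some mode sequences.

We make three contributions.

1. We show that the unconstrained criterion of [1] is necessary and sufficient for constrained stabilization on the interior of any compact convex invariant family (Theorem 2). The family need not be related to the stabilizing gain. For bounded safe sets, this determines the largest region of attraction (Theorem 3).
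2. For bounded safe sets and uniformly stabilizable plants, we give an SDP hierarchy that converges to the optima of both problems of [1], taken over all causal controllers (Theorems 4 and 5). The cost statement concerns interior initial states, and its exponential rate requires a positive definite state weight.
3. We show that nonlinear feedback can succeed where every linear gain with finite mode memory fails, and that the improvement in cost over [1] can be arbitrarily large (Theorem 6).

Our feedback splits the state as in interpolating control [10], and our Lyapunov function uses a convex hull, as composite quadratic functions do [11]. The new point is that neither the inner set nor the level sets need be invariant. Instead, the controller risks a small fraction of its remaining safety margin at each step, in the spirit of proportional betting [12].

### A. Notation

$\|\cdot\|$ is the Euclidean norm, and $\ast$ marks a symmetric block. A compact convex neighborhood $\mathcal D$ of the origin has gauge $g(x)=\min\{r\ge0:x\in r\mathcal D\}$, so that $\operatorname{int}\mathcal D=\{g<1\}$. The letter $c$ denotes positive constants that may change from line to line.

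## II. Background

### A. Periodic Markov Jump Linear Systems

Let $\omega_k\in\{1,\dots,N\}$ be an observed Markov chain, and let all system data be $T$-periodic in $k$. We call $s_k=(k\bmod T,\omega_k)$ the *node*. It is a finite homogeneous Markov chain, with transition probabilities $\pi_{ss'}$. We write $s\to s'$ if $\pi_{ss'}>0$, and $\mathbb E_s$ for the average over the successor $s'$ of $s$. The dynamics and constraints are

$$x_{k+1}=A_{s_k}x_k+B_{s_k}u_k,\qquad (x_k,u_k)\in\mathcal Z_{s_k},\tag{1}$$

where $\mathcal Z_s=\{(x,u):x^\top W_sx\le1,\ \|u\|\le\bar u_s\}$, with $W_s\succeq0$ and $0<\bar u_s<\infty$. For $Q_s,R_s\succeq0$, the cost is

$$J=\mathbb E\sum_{k\ge0}\ell_{s_k}(x_k,u_k),\qquad \ell_s(x,u)=x^\top Q_sx+u^\top R_su .$$

We write $Q\succ0$ if every $Q_s$ is positive definite.

A *control* from $(s_0,x_0)$ assigns an input $u_k$ to each history $(s_0,\dots,s_k)$ of positive probability. This covers every causal state feedback, with or without memory. A control is *safe* if the constraints always hold. It is *admissible* if it is safe and $\mathbb E\|x_k\|^2\to0$. We define:

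- the *safe set* $\mathcal C_s$, consisting of the states that have a safe control from node $s$;
- the *largest region of attraction* $\mathcal R_s\subseteq\mathcal C_s$, consisting of those that have an admissible control;
- the *optimal cost* $J_s^\star(x)$, the infimum of $J$ over admissible controls.

### B. Invariant Families

**Definition 1.** An *invariant family* is a collection $\mathcal D=(\mathcal D_s)$ of compact convex neighborhoods of the origin such that every $y\in\mathcal D_s$ has an input $v$ with

$$(y,v)\in\mathcal Z_s,\qquad A_sy+B_sv\in\mathcal D_{s'}\quad\text{whenever }s\to s'.\tag{2}$$

The following fact is standard (cf. [6], [9]).

**Lemma 1.** If every $\mathcal C_s$ is a bounded neighborhood of the origin, then $\mathcal C$ is the largest invariant family.

*Proof.* Controls obeying the input bounds form a compact set in the product topology over the countably many histories. Safety is a closed convex condition on the initial state and the control. Hence $\mathcal C_s$ is closed and convex. Tails of safe controls are safe, which gives (2). Conversely, iterating (2) in any invariant family produces a safe control. ∎

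Boundedness is automatic if all $W_s\succ0$.

### C. Existing LMI Conditions

For gains $K_s$, put $\phi_s=A_s+B_sK_s$.

**Theorem 1** (Theorem 5 in [1]). The unconstrained closed loop $u_k=K_{s_k}x_k$ is MSS iff there are $P_s\succ0$ and $\nu_0,\dots,\nu_{T-1}>0$ with $\prod_k\nu_k<1$ and $\phi_s^\top\mathbb E_s[P_{s'}]\phi_s\preceq\nu_kP_s$ for all $s=(k,i)$.

Put $\nu=(\prod_k\nu_k)^{1/T}$ and multiply $P_{(k,i)}$ by $\prod_{j<k}(\nu/\nu_j)$. The criterion becomes

$$\phi_s^\top\mathbb E_s[P_{s'}]\phi_s\preceq\nu P_s,\qquad P_s\succ0,\quad 0<\nu<1 .\tag{3}$$

By a Schur complement with $P_s=X_s^{-1}$ and $K_s=U_sX_s^{-1}$, some $(K,P,\nu)$ satisfies (3) iff the *stability LMI*

$$\begin{bmatrix}X_s&\ast\\ \operatorname{col}_{s'}\{\sqrt{\pi_{ss'}}(A_sX_s+B_sU_s)\}&\operatorname{blkdiag}_{s'}\{X_{s'}\}\end{bmatrix}\succ0\quad\forall s\tag{4}$$

is feasible. Similarly, the ellipsoids $\{x:x^\top S_s^{-1}x\le1\}$ form an invariant family if $S_s\succ0$ and $Y_s$ satisfy the *safety LMIs*

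$$\begin{bmatrix}S_s&\ast\\A_sS_s+B_sY_s&S_{s'}\end{bmatrix}\succeq0\ \ (s\to s'),\qquad \begin{bmatrix}\bar u_s^2I&\ast\\Y_s^\top&S_s\end{bmatrix}\succeq0,\qquad W_s^{1/2}S_sW_s^{1/2}\preceq I.\tag{5}$$

Theorems 6 and 7 of [1] impose (5) together with a mean square decrease condition in the *same* variables $(S,Y)$.

## III. Stability Criterion for Constrained LTVPM

### A. Periodic Lyapunov Lemma under Constraints

We first remove the coupling between (4) and (5).

**Theorem 2.** Let $\mathcal D$ be an invariant family with gauges $g_s$. The following are equivalent:

1. The stability LMI (4) is feasible.
2. $\operatorname{int}\mathcal D_s\subseteq\mathcal R_s$ for every $s$.
3. Every $\mathcal R_s$ is a neighborhood of the origin.

Moreover, for any gains satisfying (3), there is a feedback $u_k=\mu_{s_k}(x_k)$ on $\operatorname{int}\mathcal D$ that equals $K_sx$ near the origin, is safe, and keeps the state in $\operatorname{int}\mathcal D$. It satisfies

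$$\mathbb E\|x_k\|^2\le\frac{c\,\gamma^k\|x_0\|^2}{1-g_{s_0}(x_0)},\qquad J\le\alpha\log\frac1{1-g_{s_0}(x_0)},\tag{6}$$

where $c$, $\alpha$ and $\gamma<1$ do not depend on the initial condition.

We construct the feedback before proving the theorem. Fix a solution of (3), write $\|x\|_s^2=x^\top P_sx$, and set

$$\Lambda=\max_{s\to s'}\pi_{ss'}^{-1},\qquad \bar q=\frac{1-\nu}{2\Lambda}<\frac12 .$$

By (3), $\|\phi_sz\|_{s'}^2\le\Lambda\|z\|_s^2$ whenever $s\to s'$. Multiplying all $P_s$ by one large constant, we may assume that

$$\|z\|_s^2\le1/\bar q\quad\Longrightarrow\quad z\in\mathcal D_s\ \text{ and }\ (z,K_sz)\in\mathcal Z_s.\tag{7}$$

Choose $b>0$ such that $\ell_s(z,K_sz)\le b\|z\|_s^2$ for all $z$, and $\ell_s(y,v)\le b$ for all $y\in\mathcal D_s$ and $\|v\|\le\bar u_s$. Put

$$d=\max_s\max_{y\in\mathcal D_s}\|y\|_s^2>1,\qquad \gamma=1-\frac{1-\nu}{4d(1+\nu)},\qquad \alpha=\frac b{1-\gamma}.$$

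For $x\in\mathcal D_s$, define

$$\rho_s(x)=\min\big\{r+(1-r)\|z\|_s^2:\ x=ry+(1-r)z,\ \ y\in\mathcal D_s,\ \ 0\le r\le1\big\}.\tag{8}$$

The choice $r=1$ has value one. We may therefore restrict to $\|z\|_s\le1$, so the minimum is attained. For $x\in\operatorname{int}\mathcal D_s$, take a minimizer $(r,y,z)$ and an input $v$ for $y$ as in (2). The feedback and its Lyapunov function are

$$\mu_s(x)=rv+(1-r)K_sz,\qquad V_s(x)=\frac{\rho_s(x)}{1-\rho_s(x)}.\tag{9}$$

We set $V_s=+\infty$ outside $\operatorname{int}\mathcal D_s$.

**Lemma 2.** The function $\rho_s$ is convex, $\rho_s(x)<1$ iff $x\in\operatorname{int}\mathcal D_s$, and

$$\|x\|_s^2/d\le\rho_s(x)\le\min\{\|x\|_s^2,\ g_s(x)\}.\tag{10}$$

For $x\in\operatorname{int}\mathcal D_s$, the number $q=\|z\|_s^2$ at any minimizer satisfies

$$\rho_s(x)/(4d)\le q\le\bar q.\tag{11}$$

If $\|x\|_s^2<1/(4d)$, then $r=0$.

*Proof.* With $\hat y=ry$, problem (8) minimizes

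$$r+\frac{\|x-\hat y\|_s^2}{1-r}\quad\text{over}\quad 0\le r\le1,\ \ \hat y\in r\mathcal D_s,\tag{12}$$

where at $r=1$ the fraction is zero if $\hat y=x$ and infinite otherwise. This problem is jointly convex in $(x,r,\hat y)$, so $\rho_s$ is convex.

The choices $r=0$ and $(r,z)=(g_s(x),0)$ give the upper bounds in (10). The lower bound follows from $\|x\|_s^2\le rd+(1-r)\|z\|_s^2$. Interior points have $\rho_s<1$ by (10). Conversely, $\rho_s(x)<1$ forces $r<1$ and $q<1$. Then $z$ is interior by (7), and so is $x$.

Now let $x$ be interior and $y'\in\mathcal D_s$. The pair $(r+\epsilon,\hat y+\epsilon y')$ is feasible in (12) for small $\epsilon>0$. Differentiating at $\epsilon=0$ gives

$$1+q-2z^\top P_sy'\ge0.\tag{13}$$

If $q>0$, we may take $y'=z/\sqrt{q\bar q}$ by (7). This yields $2\sqrt{q/\bar q}\le1+q<2$, so $q\le\bar q$.

If $r>0$ and $y'=y$, small negative $\epsilon$ is also feasible, so (13) is an equality. Hence $1\le2z^\top P_sy\le2\sqrt{qd}$, and

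$$1>\rho_s(x)\ge q\ge1/(4d).$$

If $r=0$, then $q=\rho_s(x)$. The two cases prove (11) and, with (10), the last claim. ∎

The upper bound in (11) prevents any single transition from using up the margin $1-\rho_s(x)$. The lower bound guarantees progress on average.

**Lemma 3** (Performance lemma). For $x\in\operatorname{int}\mathcal D_s$, put $x^+=A_sx+B_s\mu_s(x)$. Then $(x,\mu_s(x))\in\mathcal Z_s$, and $x^+\in\operatorname{int}\mathcal D_{s'}$ whenever $s\to s'$. Furthermore,

$$\mathbb E_s\frac{1-\rho_s(x)}{1-\rho_{s'}(x^+)}\le1-(1-\gamma)\rho_s(x),\qquad \ell_s(x,\mu_s(x))\le b\rho_s(x),\tag{14}$$

and consequently

$$\mathbb E_sV_{s'}(x^+)\le\gamma V_s(x),\qquad \ell_s(x,\mu_s(x))+\alpha\,\mathbb E_sV_{s'}(x^+)\le\alpha V_s(x).\tag{15}$$

*Proof.* We have $(x,\mu_s(x))=r(y,v)+(1-r)(z,K_sz)$. Both pairs lie in $\mathcal Z_s$, by (2), (7) and (11). Convexity gives the constraint and the bound $\ell_s\le b(r+(1-r)q)=b\rho_s(x)$.

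Next, $x^+=ry^++(1-r)\phi_sz$ with $y^+=A_sy+B_sv\in\mathcal D_{s'}$. The number $q'=\|\phi_sz\|_{s'}^2$ satisfies

$$q'\le\Lambda\bar q=(1-\nu)/2,\qquad \mathbb E_sq'\le\nu q.\tag{16}$$

Thus $\phi_sz$ is interior to $\mathcal D_{s'}$, and so is $x^+$ because $r<1$. Using this decomposition of $x^+$ in (8) gives

$$1-\rho_{s'}(x^+)\ge(1-r)(1-q'),\qquad\text{whereas}\qquad 1-\rho_s(x)=(1-r)(1-q).$$

By (16), $1/(1-q')\le1+2q'/(1+\nu)$. Therefore

$$\mathbb E_s\frac{1-\rho_s(x)}{1-\rho_{s'}(x^+)}\le(1-q)\Big(1+\frac{2\nu q}{1+\nu}\Big)\le1-\frac{1-\nu}{1+\nu}\,q .$$

The lower bound in (11) now proves (14). Dividing by $1-\rho_s(x)$ and subtracting one gives the first inequality in (15). The second follows from $\rho_s\le V_s$ and $b=\alpha(1-\gamma)$. ∎

*Proof of Theorem 2.* Assume 1). By Lemmas 2 and 3, the feedback (9) is safe, preserves $\operatorname{int}\mathcal D$, and equals $K_sx$ near the origin. By (10) and (15),

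$$\mathbb E\|x_k\|_{s_k}^2\le d\gamma^kV_{s_0}(x_0)\le\frac{d\gamma^k\|x_0\|_{s_0}^2}{1-g_{s_0}(x_0)}.$$

For $F_s=-\log(1-\rho_s)\ge0$, Jensen's inequality and (14) give $\ell_s(x,\mu_s(x))+\alpha\mathbb E_sF_{s'}(x^+)\le\alpha F_s(x)$. Summing along the trajectory proves (6), and hence 2). Clearly 2) implies 3).

Assume 3). At each node, a small multiple of each coordinate vector has an admissible control. Rescale and superpose these controls, ignoring the constraints. For some $L$, we obtain from every node a control that is linear in $x_0$ and satisfies $\mathbb E\|x_L\|^2\le\|x_0\|^2/2$. Restarting it every $L$ steps gives $\mathbb E\sum_k(\|x_k\|^2+\|u_k\|^2)\le c\|x_0\|^2$.

We finish with the usual Riccati argument [2]. The finite-horizon value matrices, defined by $P_s^0=0$ and

$$x^\top P_s^{h+1}x=\min_u\big\{\|x\|^2+\|u\|^2+(A_sx+B_su)^\top\mathbb E_s[P^h_{s'}](A_sx+B_su)\big\},$$

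are nondecreasing and bounded by $cI$. Their limit is a fixed point of this continuous recursion. With the minimizing gains,

$$P_s=I+K_s^\top K_s+\phi_s^\top\mathbb E_s[P_{s'}]\phi_s ,$$

which implies (3), and hence 1). ∎

**Remark 1.** Lemma 3 uses the dynamics only through linearity, (2) and (16). It therefore also holds under bounded multiplicative noise, as in [4]. In that case (2) must hold almost surely, the expectation in (3) includes the noise, and $\Lambda\ge1$ is an almost sure bound on $q'/q$.

### B. Largest Region of Attraction and Optimal Trajectories

**Theorem 3.** Suppose that the safe sets are bounded. Then every $\mathcal R_s$ is a neighborhood of the origin iff every $\mathcal C_s$ is one and (4) is feasible. In that case

$$\operatorname{int}\mathcal C_s\subseteq\mathcal R_s\subseteq\mathcal C_s\quad\forall s,$$

and a single memoryless periodic feedback achieves (6) on all of $\operatorname{int}\mathcal C$.

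*Proof.* Since $\mathcal R_s\subseteq\mathcal C_s$, either condition makes $\mathcal C$ an invariant family by Lemma 1. Apply Theorem 2 with $\mathcal D=\mathcal C$. ∎

Thus, as long as (4) is feasible, the closure of this region depends on the Markov chain only through which transitions are possible. We name the condition of Theorem 3.

**Assumption 1.** Every $\mathcal C_s$ is a bounded neighborhood of the origin, and (4) is feasible.

An optimal trajectory may approach the boundary of $\mathcal C$, where $J^\star$ can be unbounded. It nevertheless decays exponentially in mean square.

**Lemma 4.** Let Assumption 1 hold and $Q\succ0$. Construct $\rho,V,\mu$ and their constants with $\mathcal D=\mathcal C$. There is $\tau>0$ such that every $x_0\in\operatorname{int}\mathcal C_s$ has an optimal control, and every optimal trajectory $(x^\star,u^\star)$ from $x_0$ satisfies

$$\sum_{k\ge0}(1+\tau)^k\,\mathbb E\,\ell_{s_k}(x_k^\star,u_k^\star)\le4\alpha V_s(x_0).\tag{17}$$

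*Proof.* The safe controls form a compact set on which $J$ is lower semicontinuous. The minimum is finite by (6). Since $Q\succ0$, every safe control of finite cost is admissible, so the minimum is $J^\star=J_s^\star(x_0)$.

We omit node subscripts. For $w\in\operatorname{int}\mathcal C$, $x\in\mathcal C$ and $t\ge0$, convexity of $\rho$ and $\rho(x)\le1$ give

$$V\Big(\frac{w+tx}{1+t}\Big)\le\frac{\rho(w)+t\rho(x)}{1-\rho(w)}\le(1+t)V(w)+t\rho(x).\tag{18}$$

Choose $b'$ with $P_s\preceq b'Q_s$ for all $s$, so that $\rho(x)\le b'\ell(x,u)$. Choose $\tau>0$ with

$$(1+\tau)^2\gamma\le(1+\gamma)/2,\qquad 4\alpha b'\tau\le1.$$

We compare $u^\star$ with a control that gradually hands the state over to $\mu$. For $0<\epsilon<1$, let $\psi_k=\min\{1,\epsilon(1+\tau)^k\}$ and $t_k=\psi_{k+1}/\psi_k-1\in[0,\tau]$. Define $w_0=x_0$ and

$$w_{k+1}=\frac{Aw_k+B\mu(w_k)+t_kx_{k+1}^\star}{1+t_k}\in\operatorname{int}\mathcal C,$$

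$$(x_k,u_k)=(1-\psi_k)(x_k^\star,u_k^\star)+\psi_k(w_k,\mu(w_k)).$$

The pair $(x,u)$ obeys the dynamics, because

$$\psi_{k+1}w_{k+1}=\psi_k(Aw_k+B\mu(w_k))+(\psi_{k+1}-\psi_k)x^\star_{k+1}.$$

It is safe by convexity.

Put $l_k=\mathbb E\ell(x_k^\star,u_k^\star)$, $a_k=\psi_k\mathbb EV(w_k)$ and $G=\sum_k\psi_kl_k<\infty$. By (15) and (18),

$$a_{k+1}\le\tfrac{1+\gamma}2\,a_k+\tau b'\psi_{k+1}l_{k+1},\qquad\text{so}\qquad \sum_ka_k\le\frac2{1-\gamma}\big(\epsilon V(x_0)+\tau b'G\big).$$

Convexity of $\ell$ and (14) then give

$$J(u)\le J^\star-G+b\sum_ka_k\le J^\star-G/2+2\alpha\epsilon V(x_0).$$

Since $J(u)\ge J^\star$, we obtain $G/\epsilon\le4\alpha V(x_0)$. As $\epsilon\downarrow0$, $\psi_k/\epsilon$ increases to $(1+\tau)^k$, which proves (17). ∎

## IV. LMI-based Controller Design

We pose the two problems of [1] over all admissible controls. Their optimal values therefore also bound what any linear gain can achieve.

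**Problem 1.** Given vertices $x_{0,v}$, approach the optimal guaranteed cost

$$\beta^\star=\max_i\ \sup\{J^\star_{(0,i)}(x):x\in\operatorname{conv}\{x_{0,v}\}\}.$$

**Problem 2.** Find a feedback that is admissible on as much of $\mathcal R_s$ as possible.

Fix a solution of (4) and an invariant family $\mathcal D$, for example from (5). Construct $V$, $\mu$ and $\alpha$ from them. Let $\mathcal D_s^h$ consist of the states that can be brought into $\mathcal D$ in $h$ steps, within the constraints and on every path. These sets are closed and convex, increase with $h$, and lie in $\mathcal C_s$.

### A. Problem 1 Control Synthesis SDP

For an initial condition $(s,x)$, define

$$J_s^h(x)=\min\ \mathbb E\Big[\sum_{k<h}\ell_{s_k}(x_k,u_k)+\alpha V_{s_h}(x_h)\Big]\quad\text{subject to (1) for }k<h,\tag{19}$$

with one input for each history. The minimum is attained when finite, since the inputs are bounded and (8) shows that $V_s$ has compact sublevel sets.

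By (12), the inequality $V_s(x)\le t$ holds iff there are $r\ge0$, $\hat y\in r\mathcal D_s$ and $p$ with

$$\begin{bmatrix}p-r&\ast\\x-\hat y&(1-r)P_s^{-1}\end{bmatrix}\succeq0,\qquad\begin{bmatrix}1+t&1\\1&1-p\end{bmatrix}\succeq0.\tag{20}$$

Indeed, the second LMI says that $p<1$ and $p/(1-p)\le t$. The first says that the objective in (12) is at most $p$, which forces $x\in\operatorname{int}\mathcal D_s$ as in Lemma 2.

For ellipsoids and polytopes, $\hat y\in r\mathcal D_s$ is a second-order cone or linear constraint. Then (19) is an SDP, of size $O(hN^h)$ for a fixed plant.

Under Assumption 1, we measure the error of the sets $\mathcal D^h$ by

$$\eta_h=\min\{\eta\in[0,1]:(1-\eta)\mathcal C_s\subseteq\mathcal D_s^h\ \ \forall s\}.$$

**Theorem 4.** Let Assumption 1 hold.

1. On $\operatorname{int}\mathcal D^h$ we have $J^\star\le J^{h+1}\le J^h<\infty$. A minimizer of (19), followed by $\mu$, is admissible and costs at most $J^h$. If $Q\succ0$ and $h\ge1$, the same holds for the memoryless periodic feedback $\mu^h$ that applies the first input of (19).
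2. If $\eta_h\to0$, then $J^h\to J^\star$ on $\operatorname{int}\mathcal C$.
3. If $\eta_h\to0$ and $Q\succ0$, there is $\lambda<1$ such that, for each $\theta\in(0,1)$ and all large $h$,

$$0\le J_s^{2h}(x)-J_s^\star(x)\le c_\theta(\eta_h+\lambda^h)\qquad\forall s,\ \forall x\in\theta\mathcal C_s.\tag{21}$$

*Proof.* 1) An interior point of $\mathcal D^h$ lies in $t\mathcal D^h$ for some $t<1$. A scaled control takes it into $t\mathcal D$, so $J^h$ is finite there. By (15), appending one step of $\mu$ does not increase the objective. Appending $\mu$ forever gives an admissible control of cost at most $J^h$.

Wherever $J^h$ is finite, the principle of optimality gives

$$J_s^h(x)=\ell_s(x,\mu_s^h(x))+\mathbb E_sJ_{s'}^{h-1}(x^+)\ge\ell_s(x,\mu_s^h(x))+\mathbb E_sJ_{s'}^h(x^+).$$

Hence $\mu^h$ remains feasible and costs at most $J^h$. It is admissible if $Q\succ0$.

For 2) and 3), we first show that, if $0<\delta\le1/4$ and $\eta_j\le\delta$, then

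$$J_s^j(y)\le c\,(j+1/\delta)\|y\|^2\qquad\forall y\in(1-2\delta)\mathcal C_s.\tag{22}$$

For $y\ne0$, let $t=g(y)/(1-\delta)$, where $g$ is the gauge of $\mathcal C_s$. Then $t\le1-\delta$, $t\le c\|y\|$ and $y/t\in\mathcal D_s^j$. Take a $j$-step constrained trajectory from $y/t$ into $\mathcal D$, which necessarily stays in the bounded family $\mathcal C$, and multiply it by $t$. Each stage costs at most $ct^2$. The final state lies in $t\mathcal D$, where $V\le dt^2/\delta$ by (10). This proves (22).

Now fix $x\in\theta\mathcal C_s$, put $\theta'=(1+\theta)/2$, and let constants depend on $\theta$. Apply Theorem 2 to the family $\mathcal C$ from the state $x/\theta'$, and multiply the resulting trajectory by $\theta'$. This gives a safe pair $(x',u')$ from $x$ with

$$x_k'\in\theta'\mathcal C_{s_k},\qquad J(u')\le c,\qquad \mathbb E\|x_k'\|^2\le c\gamma_0^k,$$

where $\gamma_0<1$ does not depend on $\theta$.

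Let $(x^\circ,u^\circ)$ be any admissible pair from $x$ with finite cost. For $0<\delta\le(1-\theta')/2$, put $\epsilon=2\delta/(1-\theta')$. The mixture $(1-\epsilon)(x^\circ,u^\circ)+\epsilon(x',u')$ is safe and stays in $(1-2\delta)\mathcal C$. Follow it for $h$ steps and then use (22). Whenever $\eta_j\le\delta$, this gives

$$J_s^{h+j}(x)\le J(u^\circ)+c\delta+c\,(j+1/\delta)\big(\mathbb E\|x_h^\circ\|^2+\gamma_0^h\big).\tag{23}$$

For 2), let $h\to\infty$ with $\delta$ and $j$ fixed. Then let $\delta\to0$ and take the infimum over $u^\circ$.

For 3), let $u^\circ$ be optimal. By Lemma 4, the last factor in (23) is at most $c\lambda^{2h}$, uniformly on $\theta\mathcal C$, for some $\lambda\in(0,1)$ independent of $\theta$. Take $j=h$ and $\delta=\max\{\eta_h,\lambda^h\}$, which is allowed for large $h$. Since $(h+\lambda^{-h})\lambda^{2h}\le c\lambda^h$, we obtain (21). ∎

Both $J^h$ and $J^\star$ are convex in $x$, so their maxima over a polytope occur at vertices. Suppose that $\eta_h\to0$ and that all $x_{0,v}$ are interior to every $\mathcal C_{(0,i)}$. Then the guaranteed costs $\beta_h=\max_{i,v}J^h_{(0,i)}(x_{0,v})$ decrease to $\beta^\star$.

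If $\mathcal C$ is known, one may take $\mathcal D=\mathcal C$, and then $\eta_h=0$. The next subsection does not require $\mathcal C$ to be known.

### B. Problem 2 Control Synthesis SDP

Theorem 2 already simplifies Theorem 7 of [1]. One can maximize the size of the ellipsoids subject to (5) alone and solve (4) separately, with no sequence $\nu_k$ to choose. The hierarchy (19) also removes the restriction to ellipsoidal regions.

**Definition 2.** The system is *uniformly stabilizable* if there is $L$ such that, from every $(s_0,x_0)$, some unconstrained control gives $\|x_L\|\le\|x_0\|/2$ on every path.

This holds whenever the first LMI in (5) is strictly feasible, since $x_k^\top S_{s_k}^{-1}x_k$ then contracts at every step.

**Theorem 5.** Suppose that the safe sets are bounded and the system is uniformly stabilizable. Then Assumption 1 holds, and a polytopic invariant family can be found by linear programming. For every invariant family, $\eta_h\le c\lambda^h$ for some $\lambda<1$.

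Consequently, for $Q\succ0$ and fixed $\theta\in(0,1)$, there is a horizon $h=O(\log(1/\epsilon))$ as $\epsilon\downarrow0$ for which the single feedback $\mu^h$

- is admissible on $(1-\epsilon)\mathcal C_s\supseteq(1-\epsilon)\mathcal R_s$, and
- costs at most $J_s^\star+\epsilon$ on $\theta\mathcal C_s$.

For ellipsoidal or polytopic $\mathcal D$, the SDP has size polynomial in $1/\epsilon$, with degree depending on the problem data.

*Proof.* Repeat the controls of Definition 2 for the coordinate vectors and superpose them. For any $\xi>0$, this gives a length $L$ and controls that are linear in $x_0$ and satisfy

$$\|x_L\|\le\xi\|x_0\|\quad\text{from every node and on every path.}\tag{24}$$

The last part of the proof of Theorem 2 then shows that (4) is feasible.

For each node and each coordinate vector, find an $L$-step unconstrained control whose final state has $\ell_1$-norm at most one on every path. This is a linear feasibility problem, solvable for large $L$ by (24). Multiply all these trajectories by one constant $\kappa>0$, small enough that they obey the constraints. Let $\mathcal D_s$ be the convex hull of the resulting points $\pm x_k$ with $k<L$ and $s_k=s$.

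Each $\mathcal D_s$ contains the $\ell_1$-ball of radius $\kappa$. Each generating point has an allowed input that takes it into this ball or to a generating point of every successor node. By convexity, $\mathcal D$ is invariant. Assumption 1 follows.

Now let $\mathcal D$ be any invariant family. Choose $\xi$ so small that the control (24) takes every $\mathcal C_s$ into $\bigcap_{s'}\frac12\mathcal C_{s'}$. Choose $a\in(0,1)$ so that this control obeys the constraints from every $a\mathcal C_s$.

We use the deterministic splitting argument (cf. [7], [8]). Let $x=ty$ with $y\in\mathcal C_s$ and $0<t<1$, and put $\delta=\min\{t,a(1-t)\}$. Drive $(t-\delta)y$ by a scaled safe control and $\delta y$ by (24). The sum obeys the constraints, because $t-\delta+\delta/a\le1$. After $L$ steps it lies in $(t-\delta/2)\mathcal C$.

Each block therefore either halves $t$ or multiplies $1-t$ by $1+a/2$. Fix $t_0>0$ with $t_0\mathcal C_s\subseteq\mathcal D_s$ for all $s$. Starting from $t=1-\eta$, we reach $t\le t_0$ within $c(1+\log(1/\eta))$ blocks. Hence $\eta_h\le c\lambda^h$.

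Finally, $\eta_h<\epsilon$ implies $(1-\epsilon)\mathcal C\subseteq\operatorname{int}\mathcal D^h$. The remaining claims follow from Theorem 4 and the size bound $O(hN^h)$. ∎

**Remark 2.** Some hypothesis beyond Assumption 1 is needed for computation. It is undecidable whether a rational probabilistic automaton accepts some word with probability above $2/3$, or accepts every word with probability at most $1/2$, even when one alternative is promised [13], [14].

Let such an automaton have column-stochastic matrices $M_j$, initial distribution $p$ and accepting indicator vector $f$. Take independent equiprobable modes with state matrices $I$, $0$ and the $M_j$, and set $B=0$ and $W=ff^\top+I/9$. Assumption 1 holds, because $W\succ0$, all products are bounded, and the zero mode gives MSS.

Start in the identity mode at $x_0=3p/2$. In the first alternative, enumeration finds a path that violates the constraint. In the second, $x_k^\top Wx_k\le13/16$ on all paths, so $x_0\in\operatorname{int}\mathcal C$. Hence no algorithm can, for all systems satisfying Assumption 1, certify every rational interior point of $\mathcal C$ while never certifying an unsafe one.

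## V. Analytical Example

Take $T=1$ and two independent modes with probabilities $2/3$ and $1/3$. With $\sigma_1=1$, $\sigma_2=-1$ and a parameter $0<\zeta\le1$, let

$$A_i=\zeta\begin{bmatrix}1&-\sigma_i\\0&0\end{bmatrix},\quad B_i=\zeta\begin{bmatrix}0\\1\end{bmatrix},\quad W_i=\begin{bmatrix}1&0\\0&0\end{bmatrix},\quad\bar u_i=1,\quad Q_i=I,\quad R_i=1.\tag{25}$$

For $\zeta=1$, this is an integrator whose delayed actuator sometimes reverses sign. Put $m_k=x_k^{(1)}-\sigma_{\omega_k}x_k^{(2)}$. For $\zeta=1$,

$$x_{k+1}=(m_k,u_k),\qquad m_{k+1}=m_k-\sigma_{\omega_{k+1}}u_k .$$

The safe sets are then the parallelograms $\{|x^{(1)}|\le1,\ |m|\le1\}$, on which $u=0$ is safe. The gain $u_k=m_k/3$ gives $\mathbb Em_{k+1}^2=\frac89\mathbb Em_k^2$. Thus Assumption 1 holds, and (9) stabilizes the whole open parallelograms.

For every $\zeta$, the safety LMIs (5) hold with $Y_i=0$ and $x^\top S_i^{-1}x=2m^2+2(x^{(2)})^2$. These ellipsoids contain the square $[-\frac14,\frac14]^2$, which we take as the initial set in Problem 1. For $\zeta<1$, this quadratic form contracts by $\zeta^2$ on every path. Then Theorem 5 applies, and the SDP in Theorem 6 of [1] is feasible for a sufficiently large cost bound.

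A *finite-memory linear controller* has the form $u_k=K(\chi_k)x_k$, where $\chi_k$ takes finitely many values and $\chi_{k+1}$ is a function of $(\chi_k,\omega_{k+1})$. This includes gains of any period that depend on any fixed number of past modes.

**Theorem 6.** The system (25) has the following properties.

1. For $\zeta=1$, no finite-memory linear controller is admissible from any initial state with $m_0\neq0$. In particular, neither synthesis SDP of [1] has a solution with $S_i\succ0$.
2. For $\zeta=1$, safe states with $|m_0|=1$ do not belong to $\mathcal R$. For $|m_0|<1$,
$$J^\star(x_0)\ge\frac14\log_2\frac1{2(1-|m_0|)}.$$
3. As $\zeta\uparrow1$, the optimum $\beta^\star$ stays bounded, while the best guaranteed cost of safe gains $u_k=K_{\omega_k}x_k$ tends to infinity.

*Proof.* 1) Suppose that such a controller is admissible, and include $\omega_k$ in $\chi_k$. For each reachable value $\chi$, let $\mathcal L_\chi$ be the span of the states that occur together with $\chi$. Choose a basis among these states.

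Each basis state is reached with positive probability. Its continuations therefore stay in the bounded family $\mathcal C$ and converge to zero in mean square. Linearity and finiteness give two consequences:

- There is $c$ with $\|x_{k+j}\|\le c\|x_k\|$ for all $k,j\ge0$ and all paths.
- For each $\xi>0$ and each reachable $\chi$, some finite mode word following $\chi$ multiplies the norm of every vector in $\mathcal L_\chi$ by at most $\xi$. Indeed, the expected sum of the squared norms of the basis images tends to zero.

Now draw the modes by a fair coin, which leaves the set of possible paths unchanged. At any time, the word belonging to the current $\chi$ comes next with conditional probability bounded away from zero. Almost surely this eventually happens, so $\limsup_k\|x_k\|\le c^2\xi\|x_0\|$. Since $\xi$ is arbitrary, $m_k\to0$ almost surely. Under the fair coin, however, $m_k$ is a bounded martingale. Hence $m_0=0$.

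2) Both signs of $\sigma$ can occur, so safety requires $|u_k|\le1-|m_k|$. Therefore $1-|m_k|\le2^k(1-|m_0|)$. If $|m_0|=1$, then $|m_k|=1$ forever. Otherwise $\|x_{k+1}\|^2\ge m_k^2\ge1/4$ as long as $2^k(1-|m_0|)\le1/2$, which gives the bound.

3) If $(x_k,u_k)$ is admissible for $\zeta=1$, then $(\zeta^kx_k,\zeta^ku_k)$ is admissible for $\zeta$ and costs no more. Thus (6) bounds $\beta^\star$ uniformly in $\zeta$.

Suppose that safe linear gains had bounded guaranteed cost along a sequence $\zeta\uparrow1$. The input constraint at time zero, on the whole square and in both modes, bounds these gains. A subsequence converges to a gain that is safe for $\zeta=1$. By Fatou's lemma it has finite cost, so it is admissible. This contradicts 1). ∎

Part 2) shows that the boundary cannot be included in Theorem 3. Taking $x_0=(m_0,0)$, it also shows that the logarithm in (6) has the right order. Part 3) shows that the ratio between the cost bound of [1] and the limit of our hierarchy is unbounded, even among plants for which both methods apply.

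## VI. Conclusion

For constrained LTVPM, safety and mean square stability can be certified independently and then combined by one memoryless feedback. For bounded safe sets, this gives an exact criterion for constrained stabilizability and determines the largest region of attraction up to its boundary. Under uniform stabilizability, the SDPs (19) approach this region and the optimal cost at interior states, with an exponential rate for the cost when $Q\succ0$. The exactness results do not cover unbounded safe sets, and we do not compute the best controller within the class of linear gains.
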